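\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\aux}{\mathcal{D}_{\rm aux}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Set Stability of Stable Conformal Prediction via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal prediction set calibrated on few labels can change considerably in size from one calibration sample to another. Stable Conformal Prediction (StCP), proposed by Min, Peng and Zou, reduces this variability through a penalized Wasserstein alignment. Their stability theorem bounds the variance of the average set size by $O(m^{-1}+\{n(1+\lambda)^2\}^{-1})$, given $n$ labeled points, $m$ unlabeled points and penalty $\lambda$. We give a short, self-contained proof that never differentiates the model. It compares the objective at two parameter values and uses convexity of the squared Wasserstein distance to discard the nonlinear error at the fitted parameter. The proof covers both curvature regimes of the theorem, uses fewer assumptions, and gives explicit finite-sample constants.
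\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} turns a fitted model and a labeled calibration sample into a set that contains a future response with probability at least $1-\alpha$. This guarantee averages over the calibration sample, whereas a user holds just one such sample. \citet{min2026} therefore study \textbf{\textit{set stability}}: the variance, across samples, of the average size of the prediction set. Their method, StCP, improves it by combining $n$ target labels with $m$ unlabeled target covariates and a model trained on a source task.

The main guarantee for StCP is Theorem~4.6 of that paper. It states that the usual $O(n^{-1})$ variance bound is replaced by $O(m^{-1}+\{n(1+\lambda)^2\}^{-1})$. The original proof, which is the only one we know of, expands the first-order condition of the alignment problem. It requires first and second parameter derivatives of mixture quantiles, consistency and inversion of an empirical Hessian, a Taylor remainder bound, and a fixed-point argument. It also calls on local smoothness beyond the stated assumptions (see Appendix~A.4 there), and it produces a rate in probability that still has to be converted into a second moment.

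All of these steps can be avoided. This paper makes three contributions.

\noindent (i) We reduce the theorem to one inequality between objective values. In this inequality the unlabeled sample enters through an ordinary sample average and a quadratic error at a \emph{nonrandom} parameter.

\noindent (ii) We bound its expectation using two short lemmas, both proved in full. No concentration inequality, covering argument or limit theorem is used.

\noindent (iii) We obtain a bound with explicit constants that needs no derivatives of the conditional model and allows minimizers on the boundary of the parameter space.

\subsection{Related Works}

\textbf{Stability with auxiliary information:} The criterion, the method and the rates studied here are due to \citet{min2026}. As in their proof, we pass from set size to the threshold and center the fitted parameter at the penalized population minimizer. Their coverage theorems are separate results, which we neither use nor revisit. \citet{wang2026} study a different calibration procedure that draws on side information through moments.

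\textbf{Rates for M-estimators:} Comparing objective values under quadratic growth is classical \citep[Theorem~5.52]{vaart1998}. \citet{zekhnini2026} give finite-sample versions for nonconvex empirical risks by chaining and peeling. The StCP objective is not an average of losses, so some linearization is needed before such ideas apply. Asymptotic theory for minimum Wasserstein estimators is developed by \citet{bernton2019}.

\textbf{One-dimensional transport:} Distribution-function formulas for Wasserstein distances and their analysis through order statistics are treated by \citet{bobkov2019}. The lower bound in our Lemma~\ref{lem:linear} is a one-dimensional form of the known fact that Kantorovich potentials are subgradients of the transport cost \citep[Chapter~7]{santambrogio2015}.

\textbf{Contraction and offsets:} Our Lemma~\ref{lem:offset} uses the replacement argument of \citet{maurer2016}, which extends that of \citet{meir2003}. Keeping a negative quadratic term inside the supremum follows \citet{liang2015}. These tools are known. Our contribution is the reduction that lets them prove the stability theorem.

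\section{Formulation and Motivation}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ from $P$, and let $\widetilde X_1,\dots,\widetilde X_m$ be i.i.d.\ from its covariate marginal $P_X$. The score $S(x,y)$ and the source model are determined by independent auxiliary data $\aux$. All expectations and variances below are conditional on $\aux$.

Write $F_S$ for the CDF of $S(X,Y)$ and $\widehat F_S^0$ for the empirical CDF of the $n$ calibration scores. With $Q(u;H)=\inf\{s:H(s)\ge u\}$, put
\[
q(u)=Q(u;F_S),\qquad \widehat q(u)=Q(u;\widehat F_S^0),\qquad u_n=(1-\alpha)(n+1)/n .
\]
We take $u_n\le1$, which is necessary for the thresholds to be finite. The standard conformal set is $\widehat C(x)=\{y:S(x,y)\le\widehat q(u_n)\}$. For any data-dependent set $C$, let $L(C)$ be the size $|C(X_{n+1})|$ averaged over an independent test covariate. Set stability is $\Var(L(C)\mid\aux)$. When size is Lipschitz in the threshold, it suffices to show that the threshold is close in mean square to a nonrandom number.

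\section{Methodology}

StCP starts from conditional score CDFs $F(s\mid x;\theta)$, $\theta\in\Theta\subset\mathbb R^k$, and a source estimate $\widehat\theta$. Define the marginal CDFs
\[
G_\theta(s)=\E F(s\mid X;\theta),\qquad
\widehat G_\theta(s)=\frac1m\sum_{j=1}^mF(s\mid\widetilde X_j;\theta),
\]
which \citet{min2026} denote by $F_S^1(s;F_\theta)$ and $\widehat F_S^1(s;F_\theta)$. Recall that $W_2^2(G,H)=\int_0^1\{Q(u;G)-Q(u;H)\}^2du$. For $\lambda\ge0$, the empirical and population objectives are
\[
\widehat J(\theta)=W_2^2(\widehat F_S^0,\widehat G_\theta)+\lambda\|\theta-\widehat\theta\|^2,
\qquad
J(\theta)=W_2^2(F_S,G_\theta)+\lambda\|\theta-\widehat\theta\|^2,
\]
where the norm is Euclidean. Given any measurable minimizer $\widetilde\theta$ of $\widehat J$ over $\Theta$, StCP returns
\[
\widehat q_{\rm St}=Q(u_n;\widehat G_{\widetilde\theta}),\qquad
\widehat C_{\rm St}(x)=\{y:S(x,y)\le\widehat q_{\rm St}\}.
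\]

Our analysis uses only one property of $\widetilde\theta$, namely $\widehat J(\widetilde\theta)\le\widehat J(\theta_\lambda)$, where $\theta_\lambda$ minimizes $J$. We therefore need a lower bound on $\widehat J-J$ at the random point $\widetilde\theta$, but an upper bound only at the fixed point $\theta_\lambda$. Convexity fits this asymmetry. When $W_2^2(F_S,\cdot)$ is linearized in the CDF, the remainder is nonnegative and can be dropped at $\widetilde\theta$. At $\theta_\lambda$, its expectation is controlled by the variance of a sample mean.

\section{Theoretical Analysis}

Fix $a<b$ and $\kappa>0$. Let $\mathcal H$ be the class of continuous CDFs $H$ with $H(a)=0$, $H(b)=1$ and
\[
H(t)-H(s)\ge(t-s)/\kappa\qquad(a\le s\le t\le b).
\]
It contains every distribution on $[a,b]$ whose density is at least $1/\kappa$.

\begin{assumption}\label{ass:main}
(i) $F_S$ and all $F(\cdot\mid x;\theta)$ belong to $\mathcal H$.
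(ii) $F(s\mid x;\theta)$ is $M$-Lipschitz in $\theta$ for all $s,x$.
(iii) $\Theta$ is bounded and convex, and $\theta\mapsto W_2^2(F_S,G_\theta)-c_d\|\theta\|^2/2$ is convex for some $c_d\in\mathbb R$.
(iv) The set with threshold $t$ has average size $L_0(t)$, where $L_0$ is $C_L$-Lipschitz on an interval containing the possible thresholds.
\end{assumption}

These conditions follow from the hypotheses of \citet[Theorem~4.6]{min2026}, as we check in Appendix~\ref{app:ass}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, $\Var(L(\widehat C)\mid\aux)\le C_L^2\kappa^2/(2n)$. If $h=c_d+2\lambda>0$, then with $\rho=\kappa^2M^2/h$,
\begin{equation}\label{eq:main}
\Var(L(\widehat C_{\rm St})\mid\aux)\le
C_L^2\kappa^2\left\{\frac{32\rho^2}{n}+\frac{512\pi k\rho^2+2\rho+1/2}{m}\right\}.
\end{equation}
In particular, with constants independent of $n$, $m$ and $\lambda$,
\[
\Var(L(\widehat C_{\rm St})\mid\aux)=
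\begin{cases}
O\bigl(m^{-1}+\{n(1+\lambda)^2\}^{-1}\bigr)&\text{if }c_d>0,\\[2pt]
O\bigl(m^{-1}+(n\lambda^2)^{-1}\bigr)&\text{if }c_d\le0\text{ and }\lambda\ge1-c_d.
\end{cases}
\]
\end{theorem}

\begin{remark}
The first and last assertions are the conclusions of the original theorem. The bound \eqref{eq:main} also shows that the dimension $k$ enters explicitly only through the unlabeled term, and that the two regimes are instances of the single condition $c_d+2\lambda>0$. We have not optimized the numerical constants.
\end{remark}

\section{Conclusion}

The stability rates of StCP follow from quadratic growth of the population objective, convexity of the transport cost in the CDF, and Lipschitz dependence of the model on its parameter. The empirical objective need not be smooth or convex. The complete proof is in Appendix~\ref{app:proof}.

\appendix

\section{Details and Verifications of Assumptions}\label{app:ass}

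\subsection{Validation of Assumption~\ref{ass:main}}

The numbered results cited in the three paragraphs below are those of \citet{min2026}. As in their proof, the dimension $k$ is fixed and $\widehat\theta$ is nonrandom given $\aux$.

\paragraph{(i) Support and density.} Their Assumption~4.1(ii),(iv) and Lemma~4.4 give bounded support and density lower bounds. These bounds are understood on a common interval $[a,b]$. That is the setting of their Lemma~B.1, and it is how their proofs of Theorems~4.2 and~4.6 pass the lower bound to mixtures.

\paragraph{(ii) and (iv) Lipschitz conditions.} These are their Assumption~4.1(iii) and the condition on $L_0$ in their Lemma~4.4.

\paragraph{(iii) Curvature.} Boundedness is their Assumption~4.1(i). Their Assumption~4.5 makes $\Theta$ convex and bounds the Hessian of $W_2^2(F_S,G_\theta)$ below by $c_dI$, which gives the required convexity.

\subsection{Immediate Consequences}

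Since $\mathcal H$ is nonempty, $b-a\le\kappa$. The class is closed under mixtures, so it contains $G_\theta$ and $\widehat G_\theta$. Each $H\in\mathcal H$ maps $[a,b]$ bijectively onto $[0,1]$, with inverse $Q(\cdot;H)$ if we set $Q(0;H)=a$. By the definition of $\mathcal H$,
\begin{equation}\label{eq:inverse}
|Q(u;H)-t|\le\kappa\,|u-H(t)|\qquad(u\in[0,1],\ t\in[a,b]).
\end{equation}
In particular, $q$ is $\kappa$-Lipschitz. Taking $H=\widehat G_\theta$ and $t=Q(u;\widehat G_{\theta'})$ gives
\begin{equation}\label{eq:lip}
|Q(u;\widehat G_\theta)-Q(u;\widehat G_{\theta'})|\le\kappa M\|\theta-\theta'\|.
\end{equation}
The same holds for $G_\theta$, so $J$ and $\widehat J$ are continuous.

We may assume that $\Theta$ is compact. Indeed, by (ii) the model extends to the closure of $\Theta$ by uniform limits. This preserves Assumption~\ref{ass:main}, and $\widetilde\theta$ remains a minimizer by continuity.

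\section{Additional Lemmas and Proofs}\label{app:proof}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:linear}
For $F_S,G,H\in\mathcal H$,
\[
0\le W_2^2(F_S,H)-W_2^2(F_S,G)-2\int_a^b\{q(G(s))-s\}\{H(s)-G(s)\}\,ds
\le\kappa\int_a^b\{H(s)-G(s)\}^2ds .
\]
\end{lemma}

\begin{lemma}\label{lem:offset}
Let $\Theta\subset\mathbb R^k$ be compact. Let $g_\theta(x)$ be bounded, measurable in $x$ and $K$-Lipschitz in $\theta$, and put $Z(\theta)=m^{-1}\sum_{j=1}^m\{g_\theta(\widetilde X_j)-\E g_\theta(X)\}$. For any fixed $\theta_0\in\Theta$ and $c>0$,
\[
\E\sup_{\theta\in\Theta}\bigl\{Z(\theta)-c\|\theta-\theta_0\|^2\bigr\}\le\frac{\pi kK^2}{2cm}.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
For $u\in(0,1]$, we have $Q(u;H)\le s$ exactly when $u\le H(s)$. Hence
\[
\{Q(u;H)-q(u)\}^2=\{b-q(u)\}^2+2\int_a^b\{q(u)-s\}\,\ind\{u\le H(s)\}\,ds .
\]
Integrate over $u$ and subtract the same identity for $G$. The middle expression in the lemma becomes
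\[
2\int_a^b\int_{G(s)}^{H(s)}\{q(u)-q(G(s))\}\,du\,ds .
\]
Since $q$ is nondecreasing and $\kappa$-Lipschitz, the oriented inner integral lies between $0$ and $\kappa\{H(s)-G(s)\}^2/2$, whichever endpoint is larger.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:offset}}

\begin{proof}
Following \citet{maurer2016}, we replace the summands by random linear functions, one at a time. Let $\psi$ be a fixed continuous function on $\Theta$. If a random continuous function $\delta$ has the same law as $-\delta$, then adding $\sup(\psi+\delta)$ and $\sup(\psi-\delta)$ gives
\begin{equation}\label{eq:sym}
2\,\E\sup_\theta\{\psi(\theta)+\delta(\theta)\}
=\E\sup_{\theta,\theta'}\bigl\{\psi(\theta)+\psi(\theta')+|\delta(\theta)-\delta(\theta')|\bigr\}.
\end{equation}
The absolute value may be inserted because $\theta$ and $\theta'$ can be exchanged.

Take first $\delta(\theta)=g_\theta(X)-g_\theta(X')$, with $X'$ an independent copy of $X$. The right side of \eqref{eq:sym} is then at most
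\[
B=\sup_{\theta,\theta'}\bigl\{\psi(\theta)+\psi(\theta')+2K\|\theta-\theta'\|\bigr\}.
\]
Take next $\delta(\theta)=\langle\xi,\theta-\theta_0\rangle$ with $\xi\sim N(0,2\pi K^2I_k)$. Now the right side is at least $B$, because $\E|\langle\xi,v\rangle|=2K\|v\|$ and $\E\sup\ge\sup\E$. Together with Jensen's inequality in $X'$, this proves
\[
\E\sup_\theta\{\psi(\theta)+g_\theta(X)-\E g_\theta(X)\}
\le\E\sup_\theta\{\psi(\theta)+\langle\xi,\theta-\theta_0\rangle\}.
\]

Apply this in turn to the $m$ random summands of $mZ(\theta)-mc\|\theta-\theta_0\|^2$, each time conditioning on all other terms and taking their sum as $\psi$. With $\bar\xi$ the mean of $m$ independent copies of $\xi$, we obtain
\[
\E\sup_\theta\{Z(\theta)-c\|\theta-\theta_0\|^2\}
\le\E\sup_{v\in\mathbb R^k}\{\langle\bar\xi,v\rangle-c\|v\|^2\}
=\frac{\E\|\bar\xi\|^2}{4c}=\frac{\pi kK^2}{2cm}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

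\begin{proof}
For a random threshold $T$ and any constant $t$,
\begin{equation}\label{eq:size}
\Var(L_0(T))\le\E\{L_0(T)-L_0(\E T)\}^2\le C_L^2\Var(T)\le C_L^2\,\E(T-t)^2 .
\end{equation}

\noindent\textbf{Case 1: the standard threshold.}
For $u\in(0,1]$ we have $\widehat q(u)=q(U_{(i)})$, where $i=\lceil nu\rceil$ and $U_{(i)}$ is the $i$-th smallest of the $n$ independent uniform variables $F_S(S(X_j,Y_j))$. This beta variable has variance at most $1/(4n)$, and its mean $i/(n+1)$ is within $1/(n+1)$ of $u$. Thus
\begin{equation}\label{eq:order}
\E\{\widehat q(u)-q(u)\}^2\le\kappa^2\left\{\frac1{4n}+\frac1{(n+1)^2}\right\}\le\frac{\kappa^2}{2n}.
\end{equation}
Taking $u=u_n$ and using \eqref{eq:size} proves the first assertion. Integrating \eqref{eq:order} over $u$ shows that $W=W_2(\widehat F_S^0,F_S)$ satisfies $\E W^2\le\kappa^2/(2n)$.

\medskip
\noindent\textbf{Case 2: the StCP threshold.}
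Let $\theta_\lambda$ minimize $J$ on the compact set $\Theta$, and put $r=\|\widetilde\theta-\theta_\lambda\|$. The function $J$ is $h$-strongly convex, so for $0<\tau<1$,
\[
J(\theta_\lambda)\le J\bigl((1-\tau)\theta_\lambda+\tau\widetilde\theta\bigr)
\le(1-\tau)J(\theta_\lambda)+\tau J(\widetilde\theta)-\tfrac h2\tau(1-\tau)r^2 .
\]
Rearrange, divide by $\tau$ and let $\tau\downarrow0$. Since $\widehat J(\widetilde\theta)\le\widehat J(\theta_\lambda)$, we get
\begin{equation}\label{eq:basic}
\tfrac h2r^2\le J(\widetilde\theta)-J(\theta_\lambda)\le(\widehat J-J)(\theta_\lambda)-(\widehat J-J)(\widetilde\theta).
\end{equation}

\textbf{Step 1 (decomposition of $\widehat J-J$).}
The error due to the labeled sample is
\[
A(\theta)=W_2^2(\widehat F_S^0,\widehat G_\theta)-W_2^2(F_S,\widehat G_\theta)
=\int_0^1\{\widehat q(u)-q(u)\}\{\widehat q(u)+q(u)-2Q(u;\widehat G_\theta)\}\,du .
\]
By \eqref{eq:lip} and the Cauchy--Schwarz inequality, $A$ is $2\kappa MW$-Lipschitz.

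For the unlabeled sample, let $Z$ be the centered average in Lemma~\ref{lem:offset} formed from
\[
g_\theta(x)=2\int_a^b\{s-q(G_\theta(s))\}\,F(s\mid x;\theta)\,ds .
\]
The first factor of the integrand is bounded in absolute value by $b-a\le\kappa$ and is $\kappa M$-Lipschitz in $\theta$. The second is bounded by $1$ and is $M$-Lipschitz. So $g_\theta(x)$ is $K$-Lipschitz with $K=4\kappa^2M$. Lemma~\ref{lem:linear}, with $G=G_\theta$ and $H=\widehat G_\theta$, now reads
\begin{equation}\label{eq:decomp}
\widehat J-J=A-Z+R,\qquad 0\le R(\theta)\le\kappa\int_a^b\{\widehat G_\theta(s)-G_\theta(s)\}^2ds .
\end{equation}

\textbf{Step 2 (control of $\E r^2$).}
Insert \eqref{eq:decomp} into \eqref{eq:basic}, drop the term $-R(\widetilde\theta)\le0$, and subtract $hr^2/4$ from both sides:
\[
\tfrac h4r^2\le\bigl\{2\kappa MWr-\tfrac h8r^2\bigr\}+\bigl\{Z(\widetilde\theta)-\tfrac h8r^2\bigr\}-Z(\theta_\lambda)+R(\theta_\lambda).
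\]
Maximizing over $r$ bounds the first bracket by $8\kappa^2M^2W^2/h$. By Lemma~\ref{lem:offset} with $\theta_0=\theta_\lambda$ and $c=h/8$, the second has expectation at most $4\pi kK^2/(hm)$. As $\theta_\lambda$ is nonrandom, $\E Z(\theta_\lambda)=0$. Moreover, $\widehat G_{\theta_\lambda}(s)$ averages $m$ i.i.d.\ variables in $[0,1]$, so
\begin{equation}\label{eq:mean}
\E\{\widehat G_{\theta_\lambda}(s)-G_{\theta_\lambda}(s)\}^2\le\frac1{4m}\qquad\text{for each fixed }s,
\end{equation}
and hence $\E R(\theta_\lambda)\le\kappa^2/(4m)$. Taking expectations and multiplying by $4M^2/h$ yields
\begin{equation}\label{eq:param}
M^2\,\E r^2\le\frac{4M^2}{h}\left\{\frac{4\kappa^4M^2}{hn}+\frac{64\pi k\kappa^4M^2}{hm}+\frac{\kappa^2}{4m}\right\}
=\frac{16\rho^2}{n}+\frac{256\pi k\rho^2+\rho}{m}.
\end{equation}

\textbf{Step 3 (from the parameter to the threshold).}
The number $t=Q(u_n;G_{\theta_\lambda})$ is nonrandom and satisfies $G_{\theta_\lambda}(t)=u_n$. By \eqref{eq:inverse},
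\[
|\widehat q_{\rm St}-t|\le\kappa\,|\widehat G_{\widetilde\theta}(t)-G_{\theta_\lambda}(t)|
\le\kappa\bigl\{Mr+|\widehat G_{\theta_\lambda}(t)-G_{\theta_\lambda}(t)|\bigr\}.
\]
With \eqref{eq:mean}, this gives $\E(\widehat q_{\rm St}-t)^2\le2\kappa^2\{M^2\E r^2+1/(4m)\}$. Now \eqref{eq:size} and \eqref{eq:param} prove \eqref{eq:main}.

Finally, if $c_d>0$, then $h\ge\min(c_d,2)(1+\lambda)$. If $c_d\le0$ and $\lambda\ge1-c_d$, then $h\ge1+\lambda$. In both regimes $\rho=O((1+\lambda)^{-1})$, and the stated rates follow from \eqref{eq:main}.
\end{proof}

\end{document}
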